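# A Short Proof of Energy Conservation in Infinitely Wide Neural-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi and Amaba studied the gradient flow of a three-layered neural-network (NN) with the neural-tangent-kernel (NTK) parametrization and a Lipschitz activation. They proved that the normalized cumulative sums of the parameters form a tight family of processes, and that the variance ("energy") of each type of parameter is conserved at infinite width. We give a short proof of both theorems. A well-known inequality for gradient flows bounds the displacement of the whole parameter vector in terms of the time and the initial loss, and the second moment of that loss is bounded uniformly in the width. Each theorem then reduces, by the triangle inequality, to a computation with the Gaussian initialization. No neuron-wise estimate, Grönwall inequality or exponential moment is needed. The argument also improves the convergence of the energy from $L^1$ to $L^2$ and almost sure convergence, with an explicit rate.

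**Keywords:** Wide neural-networks · Gradient flow · Tightness · Energy conservation

## 1 Introduction

Jacot et al. [6] showed that the training of a wide NTK-parametrized NN is described by a fixed kernel, and Lee et al. [7] showed that such a network stays close to its linearization. In this regime, called "lazy" by Chizat et al. [2], each parameter moves very little.

Eguchi and Amaba [3] asked what these small movements amount to when they are added over all neurons. They proved that the normalized cumulative sums of the parameters are tight ([3, Theorem 1]) and, as their main result, that the energy of the parameters is conserved in the limit of infinite width ([3, Theorem 2]). Their proof follows one neuron at a time. It bounds the size of the neuron by Grönwall's inequality, integrates this bound to control the velocity, and then estimates exponential moments of the square root of the initial loss so that expectations can be taken ([3, Propositions 1–3]). Tightness takes two further lemmas. We know of no other proof of these theorems.

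In this paper, we treat all neurons at once, in the Euclidean norm. The rate at which the loss decreases is twice the squared speed of the parameter vector. The proof in [3] uses only the sign of this rate. By keeping its value, we find that in a fixed time the parameter vector moves a distance of order $1$, whereas its length is of order $\sqrt m$ at width $m$. This one estimate replaces all the auxiliary results of [3].

## 2 Related Works

**Displacement Along a Gradient Flow.** The inequality in Lemma 1 below is not new. Boix-Adserà and Littwin [1, Section 3.1] state it for smooth models, note that it is implicit in Chizat et al. [2, proof of Theorem 2.2], and use it to sharpen the NTK approximation. Gallon et al. [4, Proposition 2.54] use the same argument to bound the norm of a trajectory. For a Lipschitz activation it requires a classical chain rule, for which see Serrin and Varberg [8]. We include proofs of both facts. Our contribution is to show that they suffice for the theorems of [3].

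**Second Moments of Mean-Field Parametrized NN.** The closest argument we know is in Wojtowytsch [9, Lemma 3.3] and Wojtowytsch and E [10, Section 2.2]. There, the square root of the second moment of the parameter distribution is controlled by the dissipated risk, in order to limit its growth as time tends to infinity. We also work with the square root of the energy, but we use the NTK scaling and let the width tend to infinity.

## 3 Our Contribution

The setting is that of [3]. Fix data $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^2$ and a Lipschitz function $\sigma:\mathbb R\to\mathbb R$. (In [3], $\sigma$ is also non-negative, which we do not need.) For $\theta=(\boldsymbol a_0,\boldsymbol a,\boldsymbol b)\in\mathbb R^{3m}$, the outputs and the loss are

$$
\hat y_i(\theta):=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(a_jx_i+a_{0,j}),\qquad L(\theta):=\frac1n\sum_{i=1}^n\big(\hat y_i(\theta)-y_i\big)^2 .
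$$

As in [3], for each $m$ we are given a stochastic process $\{\theta(t)\}_{t\ge0}$ solving

$$
\dot\theta(t)=-\tfrac12(\nabla_\theta L)(\theta(t)),\qquad \theta(0)\sim \mathrm N(\boldsymbol 0,I_{3m}). \tag{1}
$$

Here $\nabla_\theta L$ is computed by the usual rules, with $\sigma'$ given arbitrary real values at the points where $\sigma$ is not differentiable. We require only that the paths be locally absolutely continuous and satisfy (1) for almost every $t$. Uniqueness of solutions is not used.

We write $|\cdot|$ for the Euclidean norm, and $\|X\|_p:=\mathbf E[|X|^p]^{1/p}$ for a random variable or vector $X$. The data and the activation enter our estimates only through

$$
K:=\max_{1\le i\le n}\Big(3^{1/4}\,\|\sigma(Zx_i+Z_0)\|_4+|y_i|\Big),
$$

where $Z$ and $Z_0$ are independent standard Gaussian variables. This constant does not depend on $m$, and it is finite because $\sigma$ grows at most linearly.

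Let $A^{(m)}(t)=\{A^{(m)}_s(t)\}_{0\le s\le1}$ and $B^{(m)}(t)=\{B^{(m)}_s(t)\}_{0\le s\le1}$ be the piecewise linear interpolations of the cumulative sums

$$
A^{(m)}_{k/m}(t):=\frac1{\sqrt m}\sum_{j=1}^k a_j(t),\qquad B^{(m)}_{k/m}(t):=\frac1{\sqrt m}\sum_{j=1}^k b_j(t),\qquad k=0,1,\dots,m .
$$

**Theorem 1.** *For every $t\ge0$, the laws of $(A^{(m)}(t),B^{(m)}(t))$, $m\ge1$, are tight on $C([0,1]\to\mathbb R^2)$.*

Next, let $\boldsymbol w=(w_1,\dots,w_m)$ stand for any one of $\boldsymbol a_0$, $\boldsymbol a$ and $\boldsymbol b$. Its energy is

$$
\mathcal E_m(t):=\frac1m\sum_{j=1}^m\big(w_j(t)-\mathbf E[w_j(t)]\big)^2 .
$$

**Theorem 2.** *For every $t\ge0$ and $m\ge1$,*

$$
\Big\|\sqrt{\mathcal E_m(t)}-1\Big\|_4\le\frac{3+K\sqrt{2t}}{\sqrt m}. \tag{2}
$$

*Consequently, for every $t\ge0$, we have $\lim_{m\to\infty}\mathcal E_m(t)=1$ in $L^2$. The limit also holds almost surely, however the networks of different widths are realized on a common probability space.*

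The statement of [3, Theorem 2] does not name a mode of convergence, and its proof gives convergence in $L^1$. Theorem 2 therefore contains it. Since (2) is explicit in $t$, the convergence in $L^2$ also holds along any sequence of times $t_m=o(m)$.

## 4 Conclusion

We derived tightness and energy conservation from one fact: in a fixed training time, the displacement of the parameter vector is bounded in $L^4$ uniformly in the width. Such a displacement changes the square root of the energy by $O(m^{-1/2})$. It changes an increment of a cumulative sum over $[u,s]$ by $O(\sqrt{s-u})$, which is the size the increment already has at initialization. The bounds on individual neurons in [3] carry additional information, but neither theorem requires them.

## A Proof of Theorem 1 and Theorem 2

Beyond elementary analysis and probability, the only result we quote is Kolmogorov's tightness criterion. As in [3], it is used only for Theorem 1.

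### A.1 Tools About the Gradient Flow

**Lemma 1.** *For every $t\ge0$, we have $|\theta(t)-\theta(0)|^2\le\frac t2L(\theta(0))$.*

*Proof.* We first check the chain rule, a step that can be skipped if $\sigma$ is $C^1$. Put $z(u):=a_j(u)x_i+a_{0,j}(u)$. Both $z$ and $\sigma\circ z$ are locally absolutely continuous, so both are differentiable at almost every $u$. At such $u$, since $\sigma$ is Lipschitz, we have as $h\to0$

$$
\sigma\big(z(u)+h\dot z(u)\big)=\sigma\big(z(u+h)\big)+o(h)=\sigma(z(u))+h\,(\sigma\circ z)'(u)+o(h).
$$

If $\dot z(u)\ne0$, this shows that $\sigma$ is differentiable at $z(u)$ and that $(\sigma\circ z)'(u)=\sigma'(z(u))\dot z(u)$. If $\dot z(u)=0$, it shows that $(\sigma\circ z)'(u)=0$, so the same formula holds.

Now $L(\theta(u))$ is a polynomial in the functions $\sigma\circ z$ and $b_j$. Hence it is locally absolutely continuous, and by (1),

$$
\frac{\mathrm d}{\mathrm du}L(\theta(u))=\big\langle(\nabla_\theta L)(\theta(u)),\dot\theta(u)\big\rangle=-2|\dot\theta(u)|^2
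$$

for almost every $u$. By the Cauchy–Schwarz inequality and $L\ge0$,

$$
|\theta(t)-\theta(0)|^2\le t\int_0^t|\dot\theta(u)|^2\,\mathrm du=\frac t2\big(L(\theta(0))-L(\theta(t))\big)\le\frac t2L(\theta(0)).\qquad\square
$$

**Proposition 1.** *For every $t\ge0$ and $m\ge1$, we have $\|\theta(t)-\theta(0)\|_4\le K\sqrt{t/2}$.*

*Proof.* Put $\sigma_{ij}:=\sigma(a_j(0)x_i+a_{0,j}(0))$. Conditionally on $(\boldsymbol a_0(0),\boldsymbol a(0))$, the output $\hat y_i(\theta(0))$ is a centered Gaussian variable with variance $\frac1m\sum_j\sigma_{ij}^2$. By Jensen's inequality,

$$
\mathbf E\big[\hat y_i(\theta(0))^4\big]=3\,\mathbf E\Big[\Big(\frac1m\sum_{j=1}^m\sigma_{ij}^2\Big)^2\Big]\le3\,\mathbf E[\sigma_{i1}^4].
$$

Thus $\|\hat y_i(\theta(0))-y_i\|_4\le K$ for each $i$, and Lemma 1 gives

$$
\|\theta(t)-\theta(0)\|_4^2\le\frac t2\,\|L(\theta(0))\|_2\le\frac t{2n}\sum_{i=1}^n\|\hat y_i(\theta(0))-y_i\|_4^2\le\frac t2K^2.\qquad\square
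$$

In the rest of the appendix, we fix $t\ge0$ and $\boldsymbol w\in\{\boldsymbol a_0,\boldsymbol a,\boldsymbol b\}$, and put $\boldsymbol d:=\boldsymbol w(t)-\boldsymbol w(0)$. All that we shall use about the network is

$$
\boldsymbol w(t)=\boldsymbol w(0)+\boldsymbol d,\qquad \boldsymbol w(0)\sim\mathrm N(\boldsymbol 0,I_m),\qquad\|\boldsymbol d\|_4\le K\sqrt{t/2}. \tag{3}
$$

In particular, $\boldsymbol d$ may depend on $\boldsymbol w(0)$ in any way.

### A.2 Proof of Theorem 1

We use Kolmogorov's criterion [5, Chapter I, Theorem 4.3] in the following form. Continuous $\mathbb R^2$-valued processes $\{X^{(m)}_s\}_{0\le s\le1}$ with $X^{(m)}_0=0$ are tight if there is a constant $C$ such that $\|X^{(m)}_s-X^{(m)}_u\|_4\le C\sqrt{s-u}$ for all $m$ and all $0\le u<s\le1$.

Given $u<s$, let $\ell_j$ be the length of $[u,s]\cap[\frac{j-1}m,\frac jm]$, and put $\boldsymbol v:=\sqrt m\,(\ell_1,\dots,\ell_m)$. Since $\ell_j\le1/m$, we have $|\boldsymbol v|^2\le\sum_j\ell_j=s-u$. The increments of $A^{(m)}(t)$ and $B^{(m)}(t)$ over $[u,s]$ equal $\langle\boldsymbol v,\boldsymbol w(t)\rangle$, with $\boldsymbol w=\boldsymbol a$ and $\boldsymbol w=\boldsymbol b$ respectively. By (3) and $\langle\boldsymbol v,\boldsymbol w(0)\rangle\sim\mathrm N(0,|\boldsymbol v|^2)$,

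$$
\|\langle\boldsymbol v,\boldsymbol w(t)\rangle\|_4\le\|\langle\boldsymbol v,\boldsymbol w(0)\rangle\|_4+|\boldsymbol v|\,\|\boldsymbol d\|_4\le\big(3^{1/4}+K\sqrt{t/2}\big)\sqrt{s-u}.
$$

Adding the bounds for the two components verifies the criterion. $\square$

### A.3 Proof of Theorem 2

Since $\mathbf E[\boldsymbol w(0)]=\boldsymbol 0$, we have $\sqrt{\mathcal E_m(t)}=|\boldsymbol w(0)+\boldsymbol d-\mathbf E[\boldsymbol d]|/\sqrt m$. Put $R_m:=\sqrt{\mathcal E_m(t)}-1$. The triangle inequality, together with $|r-1|\le|r^2-1|$ for $r=|\boldsymbol w(0)|/\sqrt m\ge0$, gives

$$
|R_m|\le\frac{\big||\boldsymbol w(0)|^2-m\big|}{m}+\frac{|\boldsymbol d-\mathbf E[\boldsymbol d]|}{\sqrt m}.
$$

The variable $|\boldsymbol w(0)|^2$ is chi-squared with $m$ degrees of freedom, so its fourth central moment is $12m(m+4)\le3^4m^2$. The first term on the right therefore has $L^4$-norm at most $3/\sqrt m$. By (3), the second has $L^4$-norm at most $2\|\boldsymbol d\|_4/\sqrt m\le K\sqrt{2t}/\sqrt m$. This proves (2).

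Since $\mathcal E_m(t)-1=2R_m+R_m^2$, we obtain

$$
\|\mathcal E_m(t)-1\|_2\le2\|R_m\|_4+\|R_m\|_4^2\to0 .
$$

Finally, (2) gives $\mathbf E\big[\sum_mR_m^4\big]\le(3+K\sqrt{2t})^4\sum_m m^{-2}<\infty$. Hence $R_m\to0$, that is, $\mathcal E_m(t)\to1$, almost surely. $\square$
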